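\documentclass{article}

\usepackage{hyperref}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\n}{\mathbf{n}}

\begin{document}

\title{Topological Invariants of DNNs' Decision Boundaries:\\ Euler Characteristic or PSPACE-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The topology of decision boundaries is used to select, regularize and diagnose classifiers. For a deep neural network (DNN) with smooth activation, the Euler characteristic can be obtained from the parameters by the Gauss-Bonnet-Chern integral. This paper asks which other invariants admit such a shortcut. We prove that in every input dimension $d\ge2$, every topological invariant of compact decision regions either is a function of the Euler characteristic or is PSPACE-hard to compute. The Euler characteristic itself is complete for the counting class GapP. When the input dimension grows, the same dichotomy holds for all homotopy invariants of well-conditioned networks with one hidden layer. Finally, every topological property of binary images that is not a function of the Euler characteristic is $\mathrm{NC}^1$-hard. Unless $\mathrm{TC}^0=\mathrm{NC}^1$, the theorem of Minsky and Papert on topological predicates therefore extends from perceptrons to threshold networks of any constant depth.
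\end{abstract}

\section{Introduction}

A classifier is described by its decision regions, and their topology carries information about it. Betti numbers have been used for model selection \cite{Guss,Ramamurthy}, and connected components for regularization \cite{Chen}. Experiments suggest that the decision regions of image classifiers are connected \cite{Fawzi} and even simply connected \cite{Swaminathan}. These uses raise the question of how topological information can be extracted from a given network.

Liu and Shen \cite{LiuShen} answered this question for one invariant. They expressed the curvature of the decision boundary in the network parameters and integrated it to get the Euler characteristic $\chi$. The method only adds up local contributions, and never has to find out how the pieces of the boundary are joined. It leaves two problems. The first, posed in \cite{LiuShen}, is whether the integral can be evaluated efficiently in high dimension. The second is that $\chi$ says little: a sphere has the same total curvature as a sphere together with a torus. One would like similar methods for finer invariants.

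We settle both problems in the sense of computational complexity, for all invariants at once. No additivity, naturality or computability of the invariant is assumed. The results are the following.
\begin{itemize}
\item For sigmoid, tanh and softplus DNNs with any fixed input dimension $d\ge 2$, every topological invariant that is not a function of $\chi$ is PSPACE-hard (Theorem \ref{thm:deep}).
\item In growing dimension, every homotopy invariant that is not a function of $\chi$ is PSPACE-hard for networks with one hidden layer, polynomially bounded weights and polynomially bounded curvature (Theorem \ref{thm:shallow}).
\item In both settings $\chi$ is GapP-complete (Theorem \ref{thm:euler}). So unless $\mathrm{P}^{\#\mathrm{P}}=\mathrm{PSPACE}$, the Gauss-Bonnet-Chern method already gives all the topological information that counting or summation can give.
\item If the region is presented by its labels on a grid, a topological property is computable by threshold networks of constant depth and polynomial size if and only if it is a function of $\chi$, unless $\mathrm{TC}^0=\mathrm{NC}^1$ (Theorem \ref{thm:image}).
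\end{itemize}
Two facts drive the proofs. Any two shapes with the same Euler characteristic are joined by a chain of local moves of one simple kind, so an invariant that separates the shapes is changed by a single move. And whether a move has been performed can be made to depend on the value of an arbitrary Boolean formula, with no other effect on the shape.

Section \ref{sec:prelim} fixes definitions. Section \ref{sec:cubical} translates between networks and cubical complexes, and section \ref{sec:moves} introduces the moves. The main theorems are in section \ref{sec:main}, all proofs are in section \ref{sec:proofs}, and section \ref{sec:conclusion} lists open problems.

\subsection{Related work}

The closest result is due to Minsky and Papert \cite[Chapter 5]{MP}. They showed that a topological predicate of nonempty planar figures that is computed by perceptrons of bounded order is a function of the Euler number. Our overall plan, to connect figures by $\chi$-preserving changes and to control a change by a switching network, follows theirs. Their argument is planar and encodes parity, which is easy for multilayer threshold networks and for counting algorithms. We need to encode all formulas and to control embeddings in every dimension. Levitt \cite{Levitt} showed that $\chi$ is the only numerical homotopy invariant given by a local formula, which also concerns one restricted form of computation.

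Hardness is known for particular invariants. Reif's work on motion planning \cite{Reif} implies that counting the components of a semialgebraic set is PSPACE-hard. B\"urgisser and Cucker \cite{BC} proved the same for each Betti number of a real algebraic set, and showed that the Euler characteristic is complete for a counting class. Connectivity of the solutions of a Boolean formula \cite{Gopalan} and the homology of clique complexes \cite{Rudolph} are PSPACE-complete. Our theorems show that the contrast observed in \cite{BC} separates the functions of $\chi$ from every other invariant. Encodings of formulas by planar grid graphs were studied in \cite{BLMS,Allender}, and our planar gadget is of that type.

For neural networks, much of the theory bounds how complicated a decision region can be \cite{Bianchini,Ergen,Lezeau}. Topological invariants are computed from samples in \cite{Guss,Ramamurthy}, and from the polyhedral complex of a ReLU network in \cite{Masden}. We know of no earlier classification of the invariants by their complexity.

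\section{Preliminaries}\label{sec:prelim}

Throughout, $d\ge2$ and $\|\cdot\|$ is the maximum norm. Two functions are $\varepsilon$-close in $C^1$ if their values and first partial derivatives differ by at most $\varepsilon$.

\subsection{Networks and their decision regions}

The activation $\sigma$ is the sigmoid $1/(1+e^{-t})$, $\tanh t$, or the softplus $\log(1+e^t)$. All results hold for each of the three. A network with $L$ hidden layers computes
\[
f(\x)=\mathbf{a}^T\sigma\big(\mathrm{W}^L\cdots\sigma(\mathrm{W}^1\x+\mathbf{b}^1)\cdots+\mathbf{b}^L\big)+c,\qquad \x\in\R^d .
\]
Its decision region is $R(f)=\{f\ge0\}$ and its decision boundary is $S(f)=\{f=0\}$. An \emph{instance} consists of a network with rational parameters, a positive integer $\rho$ and a rational $\delta\in(0,1]$, all written in binary, such that for $B=[-\rho,\rho]^d$,
\begin{equation}\label{eq:promise}
\emptyset\ne R(f)\subset B,\qquad f\le-\delta\ \text{ on }\partial B,\qquad |f|+\|\nabla f\|\ge\delta\ \text{ on }B .
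\end{equation}
Algorithms may assume \eqref{eq:promise}. Suitable $\rho$ and $\delta$ exist whenever $R(f)$ is nonempty and compact and $0$ is a regular value of $f$. For odd $d$, the Gauss-Bonnet-Chern integral of \cite{LiuShen} equals $\chi(S(f))=2\chi(R(f))$.

\subsection{Topology}

\subsubsection{Invariants}

A \emph{region} is a nonempty compact set $\{g\ge0\}\subset\R^d$, where $g$ is smooth and has $0$ as a regular value. We write $A\cong A'$ if a continuous family of homeomorphisms of $\R^d$, starting at the identity, carries $A$ to $A'$. A \emph{topological invariant} is any function $I$ on regions that is constant on the classes of $\cong$. This covers every homeomorphism invariant of the region, of its boundary or of its complement, as well as knotting, linking and nesting. We call $I$ \emph{Euler-determined} if $\chi(R)=\chi(R')$ implies $I(R)=I(R')$.

\subsubsection{Cubical complexes and regular neighborhoods}

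A \emph{cell} is a face, of any dimension, of a unit cube of the grid $\Z^d$. We identify it with its center in $(\frac12\Z)^d$. A \emph{cubical complex} is a finite union of cells. A \emph{figure} is a nonempty cubical complex scaled by a positive rational number.

A compact polyhedron $K\subset\R^d$ has a regular neighborhood $N(K)$, a thickening of $K$ to a $d$-manifold with boundary. We use four standard facts. The first three are from \cite[Chapter 3]{RS}, and the last follows from \cite{Smale} and Whitehead's theorem.
\begin{itemize}
\item[(T1)] $N(K)$ is unique up to $\cong$ and deformation retracts to $K$.
\item[(T2)] If $K$ collapses to $K'$, then $N(K)\cong N(K')$. A collapse is a sequence of deletions of a cell together with a free facet.
\item[(T3)] Let $G$ be linear on the simplices of a triangulated box, nonzero at the vertices and negative on the boundary of the box. Then $\{G\ge0\}$ is a regular neighborhood of the subcomplex spanned by the vertices where $G>0$.
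\item[(T4)] A surjective piecewise linear map of compact polyhedra whose point preimages are contractible is a homotopy equivalence.
\end{itemize}
We write $K\approx K'$ if $N(K)\cong N(K')$.

\subsection{Complexity classes}

A function is in GapP if it is the difference of two functions in $\#\mathrm{P}$. One has $\mathrm{NP}\subseteq\mathrm{P}^{\#\mathrm{P}}\subseteq\mathrm{PSPACE}$. The class $\mathrm{TC}^0$ consists of the functions computed by threshold circuits of constant depth and polynomial size. It is contained in $\mathrm{NC}^1$, the class of functions computed by formulas of logarithmic depth. We use the nonuniform versions of these two classes. All three inclusions are conjectured to be strict.

A \emph{formula of depth $m$} is here a complete binary tree of depth $m$ with AND and OR gates at the inner nodes and bits at the leaves. A quantified Boolean formula (QBF) with $m$ quantifiers describes such a tree, and any one gate or leaf can be computed in polynomial time. Evaluating QBFs is PSPACE-complete \cite{AB}.

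\section{Decision regions and cubical complexes}\label{sec:cubical}

\subsection{From networks to complexes}

The signs of $f$ on a fine grid determine the topology of $R(f)$. Results of this kind are well known for piecewise linear interpolation \cite{BW}, and we also need a cubical version. The simplices of the Kuhn triangulation of the grid $h\Z^d$ are the coordinatewise increasing chains $v_0,\dots,v_k$ of grid points with $v_k-v_0\in\{0,h\}^d$.

\begin{lemma}\label{lem:sample}
Let $f$ be any smooth function satisfying \eqref{eq:promise}, and let $M\ge1$ bound its first and second partial derivatives on $B$. Let $1/h\ge40dM/\delta$ be an integer. For $v\in h\Z^d\cap B$ let $y_v\neq0$ satisfy $|y_v-f(v)|\le h^2$. Let $K$ be the union of the grid cells, or alternatively of the Kuhn simplices, all of whose vertices have $y_v>0$. Then $R(f)\cong N(K)$.
\end{lemma}

\subsection{From complexes to networks}

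A \emph{succinct complex} is a nonempty cubical complex $K\subset[0,2^m-1]^d$, given by $m$ in unary and by a Boolean circuit that decides from the center of a cell whether the cell lies in $K$. In the next two lemmas $d$ is fixed.

\begin{lemma}\label{lem:deep}
From a succinct complex $K\subset\R^d$ one can compute in polynomial time an instance with input dimension $d$ and $R(f)\cong N(K)$.
\end{lemma}

\begin{lemma}\label{lem:shallow}
From a succinct complex $K\subset\R^d$ one can compute in polynomial time an instance with one hidden layer and some odd input dimension $D$ such that $R(f)$ is homotopy equivalent to $K$. It has $\rho=4$ and $\delta=10^{-7}/D$, and its width and weights are bounded by a fixed polynomial in $D$.
\end{lemma}

By Lemmas \ref{lem:sample} and \ref{lem:deep}, regions up to $\cong$ correspond exactly to figures up to $\approx$, and the correspondence preserves $\chi$. We may therefore evaluate topological invariants on figures.

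\section{A local move that preserves only the Euler characteristic}\label{sec:moves}

Let $1\le j\le d-1$. A \emph{chart} is a system of coordinates $(\y,z,\mathbf{w})\in\R^j\times\R\times\R^{d-j-1}$ obtained from the standard one by an orientation-preserving signed permutation, a positive rational scaling and a rational translation. Suppose that in the cube $[-7,7]^d$ of a chart, a figure $K$ coincides with the flat sheet $\{z=0,\mathbf{w}=0\}$. To \emph{puncture} $K$, do the following inside the subspace $\mathbf{w}=0$:
\begin{itemize}
\item delete the part $\|\y\|<5$ of the sheet;
\item add the \emph{bubble} $\partial\big([-3,3]^j\times[-2,0]\big)$, which is a $j$-sphere;
\item add the \emph{string} $\Lambda$, the polygonal path through the points $(\y,z)=(3\e_1,-2)$, $(5\e_1,-2)$, $(5\e_1,0)$.
\end{itemize}
The string ties the bubble to the rim of the hole. The hole changes $\chi$ by $-(-1)^j$, and the bubble with its string changes it by $(-1)^j$. So punctures preserve $\chi$. The next lemma says that they preserve nothing else.

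\begin{lemma}\label{lem:generate}
Any two figures in $\R^d$ with the same Euler characteristic are joined by a finite chain of figures in which each step is a relation $\approx$, a puncture, or the reverse of a puncture.
\end{lemma}

A puncture can also be controlled by an arbitrary formula.

\begin{lemma}\label{lem:hide}
Let $K'$ be a puncture of a figure $K$. There are a constant $C$ and, for every formula $\Phi$ of depth $m$, a cubical complex $K_\Phi\subset[0,C5^m]^d$ with the following properties.

a) $K_\Phi\approx K$ if $\Phi$ is true, and $K_\Phi\approx K'$ if $\Phi$ is false.

b) Whether a given cell lies in $K_\Phi$ can be decided in time polynomial in $m$, by reading at most $m$ gates and at most one leaf of $\Phi$.
\end{lemma}

\section{Complexity of topological properties of decision boundaries}\label{sec:main}

\subsection{Fixed input dimension and deep networks}

\begin{thm}\label{thm:deep}
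Fix $d\ge2$, and let $I$ be a topological invariant of regions in $\R^d$. Then $I$ is Euler-determined or PSPACE-hard. More precisely, if $I$ is not Euler-determined, there are regions $R_0,R_1$ with $I(R_0)\ne I(R_1)$, and a polynomial-time algorithm that turns a QBF of truth value $b$ into an instance with $R(f)\cong R_b$.
\end{thm}

For example, puncturing a segment in $\R^3$ turns its neighborhood from a ball into a ball and a separate solid torus. The proof then shows that it is PSPACE-hard to decide whether a decision boundary is a sphere, even if the only alternative is a sphere together with a torus. The Gauss-Bonnet integral is $4\pi$ in both cases.

\subsection{Higher-dimensional input space and one-hidden-layer networks}

The boundaries in Theorem \ref{thm:deep} have features that are exponentially small compared with their diameter. Some such growth is needed in fixed dimension, since Lemma \ref{lem:sample} gives a complex of polynomial size when $\rho M/\delta$ is polynomially bounded. In high dimension neither small features nor depth are needed.

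\begin{thm}\label{thm:shallow}
Let $I$ be a function on homotopy types of nonempty compact polyhedra that is not a function of $\chi$. There are polyhedra $X_0,X_1$ with $I(X_0)\ne I(X_1)$, and a polynomial-time algorithm that turns a QBF of truth value $b$ into a one-hidden-layer instance with $R(f)$ homotopy equivalent to $X_b$. If $D$ is the input dimension, then $\rho=4$, $\delta=10^{-7}/D$, and the width, the weights and the principal curvatures of $S(f)$ are bounded by a polynomial in $D$.
\end{thm}

\subsection{The Euler characteristic}

\begin{thm}\label{thm:euler}
a) There is a GapP function that equals $\chi(R(f))$ on all instances, of any dimension and depth. The rational Betti numbers of $R(f)$ and $S(f)$ are computable in polynomial space.

b) For every GapP function $g$, one can compute from $u$ in polynomial time an instance with $\chi(R(f))=g(u)$. The instance can be taken to have any fixed input dimension $d\ge2$, or to be a one-hidden-layer instance of odd dimension with the bounds of Theorem \ref{thm:shallow}.
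\end{thm}

The three theorems have the following consequences.
\begin{itemize}
\item Evaluating the Gauss-Bonnet-Chern integral to within $1/2$ is $\#\mathrm{P}$-hard. So the efficient general method asked for in \cite{LiuShen} does not exist, by sampling or otherwise, unless $\mathrm{P}^{\#\mathrm{P}}=\mathrm{BPP}$.
\item Allow a polynomial-time algorithm to obtain, for free, the Euler characteristics of any instances it constructs. Unless $\mathrm{P}^{\#\mathrm{P}}=\mathrm{PSPACE}$, every invariant that it computes is Euler-determined.
\item An Euler-determined invariant $\gamma(\chi)$ is exactly as hard as applying $\gamma$ to an arbitrary GapP function. If $\gamma(k)\ne\gamma(k+1)$, take $g$ to be $k$ plus the number of satisfying assignments of a Boolean formula. By the Valiant-Vazirani theorem \cite{AB}, no nonconstant topological invariant at all is computable in polynomial time unless $\mathrm{NP}=\mathrm{RP}$.
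\item Deciding whether the decision region is connected is PSPACE-complete in both settings.
\end{itemize}

\subsection{Sampled decision regions}

Numerical methods often see only the labels of a network on a grid. For a nonzero binary image $u\in\{0,1\}^{[n]^d}$, let $K(u)$ be the union of the cells all of whose vertices have label $1$. For a topological invariant $I$ with values in $\{0,1\}$, put $I_n(u)=I(K(u))$. A \emph{projection} of $I_n$ is a function obtained by setting each pixel to a constant, a variable or a negated variable. The \emph{perceptron order} of $I_n$ is the least degree of a polynomial in the pixels whose sign gives $I_n$.

\begin{thm}\label{thm:image}
Fix $d\ge 2$. If $I$ is Euler-determined, then $I_n$ has threshold circuits of depth three and polynomial size. Otherwise every Boolean function with a formula of depth $m$ is a projection of $I_n$ for all $n\ge C5^m$, where $C$ depends only on $I$. In that case $(I_n)$ is not in $\mathrm{TC}^0$ unless $\mathrm{TC}^0=\mathrm{NC}^1$, and unconditionally its perceptron order is $\Omega(n^{1/5})$.
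\end{thm}

\textbf{Remark.} The last assertion gives the Minsky-Papert theorem in every dimension. The empty region has to be excluded throughout, because it has the same $\chi$ as an annulus and is recognized by a single gate.

\section{Proofs}\label{sec:proofs}

We begin with the two lemmas on punctures, whose proofs use only (T1) and (T2).

\subsection{Proof of Lemma \ref{lem:generate}}

\textbf{Splitting off one cell.} Puncture a $j$-dimensional sheet. Then puncture the string, as a $1$-dimensional sheet, in a fixed small chart that is centered at $(4\e_1,-2,0)$ and whose first axis points toward the bubble. This cuts the string and ties a small loop to the piece that holds the bubble. The other piece hangs from the rim of the hole and collapses into it. What remains is the sheet with a hole and, disjoint from it, a figure $Q_j$ made of the bubble, the loop and the path between them. In chart coordinates $Q_j$ depends only on $j$ and $d$. Let $Q_0$ be a point.

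For a vector $\n=(n_0,\dots,n_{d-1})$ of nonnegative integers with $n_0\ge1$, let $Q(\n)$ be a union of $n_j$ copies of $Q_j$ for each $j$, placed in pairwise disjoint chart cubes. Since $d\ge2$, disjoint cubes can be shrunk, moved past one another and rotated by an ambient isotopy. The regular neighborhoods can be taken inside the cubes, so $Q(\n)$ is well defined up to $\approx$.

\textbf{Splitting off all cells.} Write $K\sim K'$ if the two figures are joined by a chain as in the lemma. Let $K$ be a nonempty cubical complex of dimension at most $d-1$, and let $\n(K)$ list its numbers of cells by dimension. We claim that
\begin{equation}\label{eq:split}
K\sim Q(\n(K)).
\end{equation}
Around the center of each cell $c$ take the cube of radius $1/10$. These cubes are pairwise disjoint, and the cube of $c$ meets only cells that contain $c$. Treat the cells of positive dimension in order of decreasing dimension. When $c$ is reached, no larger cell remains, so the figure is a flat sheet in the cube of $c$. Split off a copy of $Q_{\dim c}$ there, and collapse the rest of $c$ from the hole onto $\partial c$. At the end only the vertices and the split copies remain, which proves \eqref{eq:split}. All steps take place within distance $1/10$ of $K$, so they can also be performed in the presence of other, distant components.

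\textbf{Cancelling.} Let $\epsilon_0,\dots,\epsilon_{d-1}$ be the standard basis of $\Z^d$, and put $\mathbf{r}_j=\epsilon_j+\epsilon_{j-1}$ for $1\le j\le d-1$. Let $A$ be a $j$-dimensional cell with all its faces. Let $A'$ be obtained by deleting the top cell and one facet. Both collapse to a point, and $\n(A)=\n(A')+\mathbf{r}_j$. Replace one isolated point of $Q(\n)$ by a tiny copy of $A$, and one isolated point of $Q(\n+\mathbf{r}_j)$ by a tiny copy of $A'$. Applying \eqref{eq:split} to these copies gives
\begin{equation}\label{eq:cancel}
Q(\n)\sim Q\big(\n-\epsilon_0+\n(A)\big)=Q\big(\n+\mathbf{r}_j-\epsilon_0+\n(A')\big)\sim Q(\n+\mathbf{r}_j).
\end{equation}

Now let $\chi(K)=\chi(K')$. After scaling, both figures are cubical complexes. The upper facet of a highest $d$-cell is free, so after collapsing both have dimension at most $d-1$. The vector $\n(K)-\n(K')$ has alternating sum zero, and hence is an integer combination of the $\mathbf{r}_j$. Moving the negative coefficients to the other side gives
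\[
\n(K)+\sum_j k_j\mathbf{r}_j=\n(K')+\sum_j k'_j\mathbf{r}_j,\qquad k_j,k'_j\ge0 .
\]
Both complexes have a vertex, so \eqref{eq:split} and \eqref{eq:cancel} give $K\sim K'$. \qed

\subsection{Proof of Lemma \ref{lem:hide}}

\textbf{A planar switch.} Put $\ell_m=2\cdot5^m$. We construct a subgraph $\Gamma_\Phi$ of the unit grid in the square $[-\ell_m,\ell_m]^2$. It meets the boundary of the square exactly in the terminals
\[
\mathbf{s}=(-\ell_m,0),\qquad \mathbf{t}_1=(0,\ell_m),\qquad \mathbf{t}_0=(0,-\ell_m),
\]
and it has the following property.
\begin{quote}
$(*)$ $\Gamma_\Phi$ consists of exactly two trees, one containing $\mathbf{t}_0$ and the other $\mathbf{t}_1$. The terminal $\mathbf{s}$ lies in the tree of $\mathbf{t}_b$, where $b$ is the value of $\Phi$.
\end{quote}
For a leaf, take the segment from $(-2,0)$ to $(0,0)$ and the two segments from $(0,\pm2)$ to $(0,\pm1)$. Join $(0,0)$ to $(0,1)$ if the leaf is true, and to $(0,-1)$ if it is false.

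For $\Phi=\Phi'\wedge\Phi''$, measure lengths in units of $\ell_{m-1}$. Center $\Gamma_{\Phi'}$ at $(-2,0)$ and $\Gamma_{\Phi''}$ at $(2,0)$, and add these polygonal paths:
\[
\begin{array}{ll}
(-5,0),(-3,0) & \text{from }\mathbf{s}\text{ to }\mathbf{s}',\\
(-2,1),(-2,2),(0,2),(0,0),(1,0) & \text{from }\mathbf{t}_1'\text{ to }\mathbf{s}'',\\
(2,1),(2,3),(0,3),(0,5) & \text{from }\mathbf{t}_1''\text{ to }\mathbf{t}_1,\\
(-2,-1),(-2,-2),(2,-2),(2,-1) & \text{from }\mathbf{t}_0'\text{ to }\mathbf{t}_0'',\\
(0,-2),(0,-5) & \text{from the previous path to }\mathbf{t}_0 .
\end{array}
\]
The two subgraphs have four trees. The trees of $\mathbf{t}'_0$ and $\mathbf{t}''_0$ are joined to $\mathbf{t}_0$, the tree of $\mathbf{t}_1''$ is joined to $\mathbf{t}_1$, and the tree of $\mathbf{t}'_1$ is attached by a single path to the tree containing $\mathbf{s}''$. This leaves two trees, and $\mathbf{s}$ is connected to $\mathbf{t}_1$ exactly when $\Phi'$ and $\Phi''$ are both true. For $\Phi'\vee\Phi''$, reflect the five paths in the horizontal axis and leave the two subgraphs unchanged. This exchanges the roles of $0$ and $1$. So $(*)$ holds by induction.

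\textbf{Spinning the switch.} Work in the chart of the puncture. The \emph{spin} of a subset $A$ of the half-plane $\{(r,z):r\ge0\}$ is
\[
\{(\y,z,0):(\|\y\|,z)\in A\}.
\]
The spin of a planar figure is a figure. Over $r\ge1$ it is, as a cell complex, the product of the planar figure with the boundary of a $j$-cube. Hence a planar collapse in $r\ge1$ gives a collapse of the spins.

Scale $\Gamma_\Phi$ into the square $[2,4]\times[-1,1]$, so that $\mathbf{s}=(2,0)$, $\mathbf{t}_1=(3,1)$ and $\mathbf{t}_0=(3,-1)$. Add the segment from $(0,0)$ to $\mathbf{s}$ and the paths
\[
\alpha_1:\ (3,1),(3,2),(5,2),(5,0),(7,0),\qquad\quad \alpha_0:\ (3,-1),(3,-2),(0,-2).
\]
Define $K_\Phi$ by replacing the sheet of $K$ with the spin of this graph together with the string $\Lambda$. The string meets the spin only at its endpoints. By $(*)$, the graph $\Gamma_\Phi$ collapses to the union of the path from $\mathbf{s}$ to $\mathbf{t}_b$ and the point $\mathbf{t}_{1-b}$. We perform the corresponding collapse of $K_\Phi$.

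Suppose $b=1$. The spin of $\alpha_0$ collapses to the cube $[-3,3]^j\times\{-2\}$. This cube collapses to the end of $\Lambda$, and then $\Lambda$ collapses to its other end. We are left with the spin of an arc from $(0,0)$ to $(7,0)$. The arc is straight outside the rectangle $\Delta=[1,6]\times[-3,3]$, and it meets $\partial\Delta$ only in $(1,0)$ and $(6,0)$. A rectangle collapses onto any polygonal arc that crosses it in this way. So the union of $K$ with the spin of $\Delta$ collapses both to our figure and to $K$. Hence $K_\Phi\approx K$.

Suppose $b=0$. The path $\alpha_1$ collapses to $[5,7]\times\{0\}$, whose spin is the sheet with the hole. Using the square $[2,4]\times[-1,1]$ in place of $\Delta$, we may replace the path from $\mathbf{s}$ to $\mathbf{t}_0$ by $(2,0),(3,0),(3,-1)$. The spin of the resulting arc $(0,0),(3,0),(3,-2),(0,-2)$ is the bubble. Hence $K_\Phi\approx K'$, and a) is proved.

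After a fixed translation and a scaling by a fixed multiple of $\ell_m$, the figure $K_\Phi$ is a cubical complex in $[0,C5^m]^d$. A cell lies in it if and only if its center does. Apart from tests against fixed figures, this asks whether one point lies in $\Gamma_\Phi$. At each level of the recursion we test the point against five paths and descend into at most one subsquare. This proves b). \qed

\subsection{Two auxiliary lemmas}

\begin{lemma}\label{lem:slide}
Let $F_s$, $0\le s\le1$, be a continuous family of continuous functions on a box $B$, all negative on $\partial B$. Let $V$ be a smooth vector field. Suppose that every $(s,\x)$ with $F_s(\x)=0$ has a neighborhood in $[0,1]\times B$ in which the functions increase strictly along the trajectories of $V$. Then $\{F_0\ge0\}\cong\{F_1\ge0\}$.
\end{lemma}

\begin{proof}
Fix $s$, let $Z=\{F_s=0\}$, and let $\phi_\tau$ be the flow of $V$. By compactness there is $\varepsilon>0$ such that $\tau\mapsto F_{s'}(\phi_\tau\x)$ increases strictly on $[-2\varepsilon,2\varepsilon]$ for all $\x\in Z$ and all $s'$ near $s$. So $(\x,\tau)\mapsto\phi_\tau\x$ embeds $Z\times[-\varepsilon,\varepsilon]$. The image of $Z\times(-\varepsilon,\varepsilon)$ is open, by the intermediate value theorem on nearby trajectories. For $s'$ close to $s$, the functions $F_{s'}$ and $F_s$ have the same sign outside this collar, and inside it $\{F_{s'}=0\}$ is the graph of a continuous function on $Z$. Sliding along the collar gives $\{F_s\ge0\}\cong\{F_{s'}\ge0\}$. The class is thus locally constant in $s$, and hence constant.
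\end{proof}

\begin{lemma}\label{lem:wall}
From a network $g$, an integer $\rho\ge3$ and a rational $\varepsilon>0$, one can compute in polynomial time a network $f$ of the same depth such that $f\le g$ everywhere, $f\le-1$ outside $(-\rho,\rho)^d$, and $f$ is $\varepsilon$-close to $g$ in $C^1$ on $[-\rho+2,\rho-2]^d$. It has $2d$ more neurons per layer. If $g$ has one hidden layer, the new weights are polynomially bounded in $d$, $\rho$, $1/\varepsilon$ and the width and weights of $g$.
\end{lemma}

\begin{proof}
Put $\sigma_0=\sigma-\inf\sigma$. Then $\sigma_0(t),\sigma_0'(t)\le4e^t$ for $t\le0$, and $\sigma_0(t)\ge\frac12$ for $t\ge0$. For an integer $\lambda\ge20$ let $\theta(u)=4\sigma_0(\lambda u)-1$. Let $\omega$ be $1$ plus the $L$-th iterate of $\theta$, where $L$ is the depth of $g$. Then $\omega\ge0$ everywhere, and $\omega,|\omega'|\le16\lambda e^{-\lambda/2}$ on $(-\infty,-\frac12]$. For $u\ge1$ we have $\omega(u)\ge1$, and for softplus also $\omega(u)\ge u$.

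From the weights compute $A_0$ such that $|g|\le A_0$ for sigmoid and tanh, and $|g(\x)|\le A_0(1+\|\x\|)$ for softplus. Put $A=(\rho+1)A_0+1$ and
\[
f(\x)=g(\x)-A\sum_{i=1}^d\big(\omega(x_i-\rho+1)+\omega(-x_i-\rho+1)\big).
\]
Outside $(-\rho,\rho)^d$, the largest argument $u$ of $\omega$ satisfies $u\ge1$ and $1+\|\x\|\le(\rho+1)u$, so $f\le-1$. On the inner box all arguments are at most $-1$, so $\lambda=O(\log(2+dA/\varepsilon))$ gives the required closeness.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sample}}

In the simplicial case, let $G$ interpolate the values $y_v$ linearly on the Kuhn triangulation. In the cubical case, give the center of each cell $c$ the value $\min_{v\in c}y_v$, and let $G$ interpolate these values linearly on the barycentric subdivision. In both cases $|G-f|\le h^2+dMh\le\delta/20$. Let $\hat f$ interpolate $f$ on the same triangulation. For small $\eta>0$, the function $G+\eta\hat f$ is within $\delta/4$ of $f$ and has the signs of $G$ at all vertices. By (T3), $\{G+\eta\hat f\ge0\}$ is a regular neighborhood of $K$.

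Let $\psi$ be smooth and odd, zero on $[0,\delta/8]$ and positive on $(\delta/8,\infty)$. Put $V_i=\psi(\partial_if)$ and
\[
F_s=(1-s)(G+\eta\hat f)+sf .
\]
Each $F_s$ is negative on $\partial B$. At a zero of $F_s$ we have $|f|\le\delta/4$, so $V\ne0$ there by \eqref{eq:promise}.

Suppose $V_i(\x)>0$. On every grid cube containing $\x$ we have $\partial_if\ge\delta/8-dMh\ge\delta/10$. Along each edge of such a cube in direction $i$, the value $y_v$ therefore increases by at least $h\delta/10-2h^2>0$. In particular, for a face of the cube that extends in direction $i$, the minimum of $y_v$ is attained on its lower facet in that direction. Every $d$-simplex of either triangulation has an edge parallel to the $i$th axis. Computing slopes along this edge gives $\partial_iG\ge0$ and $\partial_i\hat f>0$ on all $d$-simplices containing $\x$. The case $V_i(\x)<0$ is symmetric. Thus $F_s$ has a positive right derivative along $V$ wherever $V\ne0$, and Lemma \ref{lem:slide} applies. \qed

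\subsection{Proof of Lemma \ref{lem:deep}}

Put $\rho=2^{m+2}$ and $B=[-\rho,\rho]^d$. Bit extraction on shifted grids and the simulation of products by finite differences are standard tools \cite{YZ,Pinkus}. Here they must be combined with control of the gradient.

\textbf{A model function.} Let $T(u)=(3u-u^3)/2$, an increasing bijection of $[-1,1]$. Let $T_r$ be its $r$-th iterate, with $r$ chosen below, and put
\[
p_1(t)=\tfrac12\big(1+T_r(\cos2\pi t)\big),\qquad p_0=1-p_1 .
\]
For $b\in\{0,1\}^d$, define a cell $c_b(\x)$ by rounding $x_i$ to the nearest point of $\Z$ if $b_i=1$, and to the nearest point of $\Z+\frac12$ if $b_i=0$. Define
\[
F(\x)=\sum_{b\in\{0,1\}^d}w_b(\x)\,\mathbf{1}_K(c_b(\x)),\qquad w_b(\x)=\prod_ip_{b_i}(x_i).
\]
Where a rounding is ambiguous, $w_b$ vanishes together with its gradient. So $F$ is $C^1$.

On each open cube of the grid $(\frac12\Z)^d$, the map $\beta(b)=\mathbf{1}_K(c_b(\x))$ is a fixed Boolean function. It is monotone, because $K$ contains the faces of its cells. The value $F(\x)$ is the mean of $\beta$ for independent bits with means $q_i=p_1(x_i)$. The Efron-Stein inequality, applied to a monotone Boolean function, reads
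\[
F(1-F)\le\sum_iq_i(1-q_i)\,\partial F/\partial q_i .
\]
Let $V_i=-\sin(2\pi x_i)/(2\pi)$. Along $V$, the function $u=\cos2\pi x_i$ satisfies $\dot u=1-u^2$. The inequality $\dot u\ge1-u^2$ passes from $u$ to $T(u)$, because
\[
T'(u)(1-u^2)=\tfrac32(1-u^2)^2\ge(1-u^2)^2(1-u^2/4)=1-T(u)^2 .
\]
Hence $\dot q_i\ge2q_i(1-q_i)$, and for every $r$,
\begin{equation}\label{eq:transverse}
V\cdot\nabla F\ge2F(1-F).
\end{equation}

Let $G$ be linear on the barycentric subdivision, with value $1$ at the centers of cells of $K$ and $0$ at the other centers. With $a_i=1-2\operatorname{dist}(x_i,\Z)$ it is given by
\[
G=\max_{b:\,\beta(b)=1}\ \min_{i:\,b_i=1}a_i,
\]
where an empty maximum is $0$ and an empty minimum is $1$. So $G$ increases strictly along $V$ where $0<G<1$. Since $a_i$ equals $0$ or $1$ exactly when $q_i$ does, $G$ and $F$ take the value $0$ at the same points, and likewise the value $1$. Lemma \ref{lem:slide}, applied to $(1-s)G+sF-\frac12$, and (T3) give $\{F\ge\frac12\}\cong N(K)$.

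\textbf{A short program for the model.} We have $T(u)\ge11u/8$ on $[0,\frac12]$, $1-T(u)\le\frac32(1-u)^2$ on $[0,1]$, and $T'(u)=\frac32(1-u^2)$. Therefore $|T_r'|\le2^r$ on $[-1,1]$, and for an absolute constant $C_0$ and all $k\ge1$,
\begin{equation}\label{eq:amplify}
|T_r(u)-\operatorname{sign}u|+|T_r'(u)|\le2^{-2^{r/2}}\qquad\text{if }2^{-k}\le|u|\le1\text{ and }r\ge C_0k .
\end{equation}
Fix $b$ and put $t_i=x_i+b_i/2$. On $B$, the cell $c_b(\x)$ is determined by the integers $\lfloor t_i\rfloor$ modulo $2^{m+4}$. So $\mathbf{1}_K(c_b(\x))$ is computed from their binary digits by a NAND circuit of polynomial size $\nu\ge m$. Replace each gate by $(u,u')\mapsto1-uu'$, and the $k$th digit of $\lfloor t_i\rfloor$ by
\[
\tfrac12\big(1-T_r(\sin(\pi t_i/2^k))\big),\qquad 0\le k\le m+3 .
\]
The result is a function $J_b(\x)\in[0,1]$ with $\|\nabla J_b\|\le2^{r+O(\nu)}$.

If every $t_i$ is at distance at least $1/8$ from $\Z$, all the sines have modulus at least $2^{-m-5}$, and \eqref{eq:amplify} applies to all digits. If some $t_i$ is closer to $\Z$, then $(-1)^{b_i}\cos2\pi x_i>\frac12$, and \eqref{eq:amplify} shows that the factor $p_{b_i}(x_i)$ of $w_b$ and its derivative are $O(2^{-2^{r/2}})$. In both cases $w_bJ_b$ is $2^{O(r+\nu)-2^{r/2}}$-close to $w_b\mathbf{1}_K(c_b)$ in $C^1$. Take $r$ to be a large constant multiple of $\nu$. Then $\sum_bw_bJ_b$ is $1/(32d)$-close to $F$ in $C^1$ on $B$. It is computed by a straight-line program of polynomial length that uses affine maps, products and cosines.

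\textbf{From the program to a network.} Suppose such a program has length at most $n$, and its constants and intermediate values on $B$ are bounded by $2^n$. Replace each operation by one that is $2^{-q}$-close in $C^1$ on a unit neighborhood of the range of its arguments. By induction and the chain rule, the output changes by at most $2^{\mathrm{poly}(n)-q}$ in $C^1$, once $q$ exceeds a suitable polynomial in $n$. We use this observation twice.

First, compute each $\cos\vartheta$ from $\cos(\vartheta/2^k)$, where $|\vartheta|\le2^k$ and $k=O(m)$, by $k$ applications of $u\mapsto2u^2-1$. Replace the inner cosine by a Taylor polynomial and $\pi$ by a rational number. Only rational affine maps and products remain, and products reduce to squares. Second, $\sigma'(1)$ and $\sigma''(1)$ are nonzero, and
\[
\frac{\sigma(1+\varepsilon u)-\sigma(1)}{\varepsilon\sigma'(1)},\qquad
\frac{\sigma(1+\varepsilon u)+\sigma(1-\varepsilon u)-2\sigma(1)}{\varepsilon^2\sigma''(1)}
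\]
are $\varepsilon2^{O(n)}$-close in $C^1$ to $u$ and $u^2$ for $|u|\le2^n+1$. Use the second expression for squares, and the first to carry values from layer to layer. Take $\varepsilon=2^{-\mathrm{poly}(n)}$ and round the constants to polynomially many bits. This gives, in polynomial time, a network $g$ that is $1/(16d)$-close to $F-\frac12$ in $C^1$ on $B$.

Apply Lemma \ref{lem:wall} with accuracy $1/(16d)$ to obtain $f$. Outside the interior of $B'=[-\rho+2,\rho-2]^d$ we have $F=0$, and so $f\le-\frac14$. On $B'$, let $f_s$ be a convex combination of $f$ and $F-\frac12$. Where $|f_s|\le\frac18$ we have $|F-\frac12|\le\frac14$, and \eqref{eq:transverse} gives $V\cdot\nabla f_s\ge\frac38-\frac18=\frac14$. Hence \eqref{eq:promise} holds with $\delta=1/(8d)$, and Lemma \ref{lem:slide} gives $R(f)\cong\{F\ge\frac12\}\cong N(K)$. \qed

\subsection{Proof of Lemma \ref{lem:shallow}}

\textbf{From the circuit to clauses.} The Gray code embeds $[0,2^m-1]$ as an edge path in $[0,1]^m$. Applied in every coordinate, it identifies $K$ with a union $\hat K$ of faces of $[0,1]^n$, where $n=md$. These faces have dimension at most $d$.

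The statement $\x\in\hat K$ is computed from the $2n$ statements $x_i=1$ and $x_i=0$ by a circuit of polynomial size with only binary AND and OR gates. Indeed, for each set $U$ of at most $d$ coordinates, test that all coordinates outside $U$ are $0$ or $1$, and that they specify a face of $\hat K$ with free coordinates $U$. In the second test push all negations to the inputs. Then take the OR over $U$. This is the usual way to remove hazards on boundedly many bits \cite{Ikenmeyer}.

Introduce a variable $y_g\in[0,1]$ for every gate $g$. A \emph{literal} is a variable or one minus a variable. The inputs $x_i=1$ and $x_i=0$ are represented by the literals $x_i$ and $1-x_i$, and a gate by its variable. A \emph{clause} is a set of literals, and it holds at a point if one of them equals $1$. For a gate $g$ whose inputs are represented by $l,l'$, impose
\[
\{1-y_g,l\}\text{ and }\{1-y_g,l'\}\quad\text{for AND},\qquad\{1-y_g,l,l'\}\quad\text{for OR}.
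\]
For the output gate also impose $\{y_g\}$. Let $X\subset[0,1]^D$ be the cubical complex on which all clauses hold. An unused variable can be added to make $D$ odd, which only multiplies $X$ by an interval.

On $X$, the inequality $y_g>0$ implies by induction that $g$ is true at $\x$. Conversely, for $\x\in\hat K$ the truth values of the gates give a point of $X$. So $X$ projects onto $\hat K$. In the fiber over $\x$, raise the variables of the true gates linearly to $1$, one at a time, from the inputs toward the output. While $y_g$ is raised, the clauses containing $1-y_g$ hold because of the inputs of $g$, and no other clause can be broken. This contracts the fiber to a point. By (T4), $X$ is homotopy equivalent to $K$.

\textbf{From the clauses to a function.} Write $\y\in\R^D$ for the list of all variables, and put
\[
E(\y)=\sum_{\text{clauses }\kappa}\ \prod_{l\in\kappa}(1-l)^2+\sum_{i=1}^D\operatorname{dist}(y_i,[0,1])^2 .
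\]
This is a proper $C^1$ function with zero set $X$. Let $V_i=-(y_i-a)\psi(|y_i-a|)$, where $a$ is the nearer of $0$ and $1$ to $y_i$. Here $\psi$ is smooth with values in $[0,1]$, equals $1$ on $[0,\frac1{10}]$ and vanishes on $[\frac15,\infty)$. With $\varepsilon_0=10^{-6}$, we claim that
\begin{equation}\label{eq:decay}
V\cdot\nabla E\le-E\qquad\text{on }\{E\le\varepsilon_0\}.
\end{equation}
On this set every clause has a literal with $|1-l|\le\frac1{10}$. The derivative of its factor $(1-l)^2$ along $V$ is $-2$ times that factor. Each of the at most two other factors can grow only if $|1-l|\ge\frac45$. Since $|V_i|\le\frac15$, its derivative is then at most $\frac12$ times the factor. So each clause term decays at rate at least $1$. The distance terms decay at rate $2$, and \eqref{eq:decay} follows.

By \eqref{eq:decay}, the inclusions among the sets $X_\varepsilon=\{E\le\varepsilon\}$, $0<\varepsilon\le\varepsilon_0$, are homotopy equivalences. Choose a regular neighborhood and $\varepsilon>0$ with $X\subset X_\varepsilon\subset N(X)\subset X_{\varepsilon_0/2}$. Both composites of two consecutive inclusions are homotopy equivalences, so all three inclusions are. Thus $X_{\varepsilon_0/2}$ is homotopy equivalent to $K$.

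\textbf{From the function to a network.} Every rational polynomial is a rational combination of powers of linear forms. So $E$ is a sum of $O(D)$ terms $\varphi(\mathbf{v}\cdot\y)$, taken from a fixed finite list up to renaming the variables. Each $\varphi$ is piecewise polynomial with locally Lipschitz derivative. Let $H(t)$ be $\sigma(t)$ for the sigmoid, $(1+\sigma(t))/2$ for tanh, and $\sigma(t+1)-\sigma(t)$ for softplus. Then $H$ is the distribution function of a smooth density with exponential tails and bounded derivative. On a fixed interval $[-a,a]$, the function
\[
t\mapsto\varphi(-a-1)+\int_{-a-1}^{a+1}\varphi'(s)H(\lambda(t-s))\,ds
\]
is $O(1/\lambda)$-close to $\varphi$ in $C^1$. A Riemann sum with $k$ nodes adds an error $O(\lambda^2/k)$. Hence we can compute a one-hidden-layer network, with width and weights polynomial in $D$, that is $\varepsilon_0/(16D)$-close to $\varepsilon_0/2-E$ in $C^1$ on $[-4,4]^D$. Apply Lemma \ref{lem:wall} with $\rho=4$ and the same accuracy to obtain $f$.

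Outside $(-2,2)^D$ we have $E\ge1$, and so $f\le-\frac12$. On $[-2,2]^D$, let $f_s$ be a convex combination of $f$ and $\varepsilon_0/2-E$. Where $|f_s|\le\varepsilon_0/8$ we have $\varepsilon_0/4\le E\le\varepsilon_0$, and \eqref{eq:decay} gives $V\cdot\nabla f_s\ge\varepsilon_0/8$. Hence \eqref{eq:promise} holds with $\delta=10^{-7}/D$, and Lemma \ref{lem:slide} gives $R(f)\cong X_{\varepsilon_0/2}$. \qed

\subsection{Proof of Theorem \ref{thm:deep}}

If $I$ is not Euler-determined, it takes different values on two figures with the same Euler characteristic. Join them by a chain as in Lemma \ref{lem:generate}. The steps $\approx$ preserve $I$. So there are a figure $K$ and a puncture $K'$ of it with $I(K)\ne I(K')$. Fix this pair, and choose regions $R_1\cong N(K)$ and $R_0\cong N(K')$.

Given a QBF, let $\Phi$ be the formula that it describes. By Lemma \ref{lem:hide} b), a succinct description of $K_\Phi$ can be computed in polynomial time. Lemma \ref{lem:deep} turns it into an instance with $R(f)\cong N(K_\Phi)$. By Lemma \ref{lem:hide} a), $R(f)\cong R_b$, where $b$ is the value of the QBF. \qed

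\subsection{Proof of Theorem \ref{thm:shallow}}

A simplicial complex on at most $d$ vertices is homeomorphic to the cubical complex of all $\x\in[0,1]^d$ with $\|\x\|=1$ whose support is a simplex. So for some fixed $d\ge2$, the invariant $I$ separates two figures in $\R^d$ with the same Euler characteristic. Repeat the previous proof, with Lemma \ref{lem:shallow} in place of Lemma \ref{lem:deep}, and with $X_1=K$ and $X_0=K'$. The principal curvatures of $S(f)$ are at most the operator norm of the Hessian of $f$ divided by $\delta$, which is polynomial in $D$. \qed

\subsection{Proof of Theorem \ref{thm:euler}}

\textbf{a)} Since $|\sigma'|,|\sigma''|\le1$, a bound $M$ for Lemma \ref{lem:sample} can be computed from the weights in polynomial time. The mesh $h$ then has polynomially many bits, and a fixed deterministic algorithm computes suitable values $y_v$ in polynomial time. Let $K$ be the resulting subcomplex of the Kuhn triangulation. A simplex has at most $d+1$ vertices, so membership in $K$ is decidable in polynomial time. Now $\chi(R(f))$ is the number of even-dimensional simplices of $K$ minus the number of odd-dimensional ones. This is a GapP function.

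The boundary matrices of $K$ have exponential size, and their entries are computable in polynomial time. Matrix rank is computable in space polylogarithmic in the size of the matrix \cite{Mulmuley}. So the Betti numbers $b_k(R(f))$ are computable in polynomial space. Alexander duality gives $b_k(S(f))=b_k(R(f))+b_{d-1-k}(R(f))$.

\textbf{b)} Write $g(u)=|A_+|-|A_-|$, where $A_\pm$ are sets of nonnegative integers of polynomial length, recognized by circuits computable from $u$. Build a cubical complex in a coordinate plane. For each $a\in A_+$, take the vertex $(4a,0)$. For each $a\in A_-$, take the seven grid edges of $[4a,4a+2]\times[2,3]$, which form a graph with $\chi=-1$. Finally take the boundary of $[0,1]\times[5,6]$, which has $\chi=0$. This is a succinct complex with $\chi=g(u)$. Apply Lemma \ref{lem:deep} or Lemma \ref{lem:shallow}. \qed

\subsection{Proof of Theorem \ref{thm:image}}

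We have $\chi(K(u))=\sum_c(-1)^{\dim c}\prod_{v\in c}u_v$, an integer of size $O(n^d)$. One layer of threshold gates computes the products, and a second compares their signed sum with every possible value. Any Boolean function of $\chi$ is an affine combination of these comparisons, so a third layer computes it.

Suppose $I$ is not Euler-determined, and take $K,K'$ as in the proof of Theorem \ref{thm:deep}. Any Boolean formula of depth $m$, and also its negation, can be written as a complete tree of depth $m$ with variables and negated variables at the leaves. Choose the formula if $I(K)=1$ and its negation otherwise, and call the tree $\Phi$. Take one pixel for each point of $(\frac12\Z)^d$ in a box containing $K_\Phi$, with label $1$ if the point lies in $K_\Phi$. By Lemma \ref{lem:hide} b), every pixel is a constant, a variable or a negated variable. A cell of the half-integer grid has among its vertices the center of the smallest unit cell containing it. Therefore $K(u)$ is a scaled copy of $K_\Phi$, and by Lemma \ref{lem:hide} a), $I_n(u)$ is the value of the given formula. The image has side $O(5^m)$ and can be padded with zeros.

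The class $\mathrm{TC}^0$ is closed under projections of polynomial size, so $(I_n)\in\mathrm{TC}^0$ implies $\mathrm{NC}^1\subseteq\mathrm{TC}^0$. Finally, the parity of $k=2^a$ bits has a formula of depth $2a$ and perceptron order $k$ \cite{MP}. Projections do not increase the order, and $5^{2a}\le k^5$. So $I_n$ has order $\Omega(n^{1/5})$. \qed

\section{Conclusion and future work}\label{sec:conclusion}

We have classified the topological invariants of compact decision regions of smooth networks. The functions of the Euler characteristic reduce to counting, and every other invariant is PSPACE-hard. The same line separates the topological properties that constant-depth threshold networks can read from an image from those that are $\mathrm{NC}^1$-hard. The reductions are unconditional, while the strictness of these two separations rests on the usual conjectures.

The results concern the worst case. It remains open which restrictions on weights or training make finer invariants accessible. Also, Theorem \ref{thm:deep} finds a hard pair of shapes for each invariant, but it does not say that every two distinct shapes with equal Euler characteristic are hard to tell apart. Determining which pairs are hard would refine the classification.

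\end{document}
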